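\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\operatorname{Sh}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Allocation Rules That Guarantee Stable Coalitions:\\ A Scaled-Potential Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coordinator who shares the surplus of self-selected coalitions, as in clustered federated learning, needs an allocation rule under which participants stop moving. Symmetric pairwise payments and Shapley payments are known to work, and equal sharing is known to fail. We determine which regular rules work. A rule is regular if a coalition's payoffs depend continuously on the values of its subcoalitions and increase from $-\infty$ to $\infty$ with its own value. No linearity, symmetry, or budget condition is assumed. We prove that a regular rule guarantees convergence of better responses if and only if it guarantees a stable assignment to two models, and if and only if its payoffs become the marginal contributions to one potential after each participant's money is monotonically rescaled. The budget-balanced solutions are the egalitarian values of Kalai and Samet. Existence of Nash-stable partitions alone forces the same form on all superadditive instances when the budget is balanced, and on all instances when the rule is analytic. Hence the Shapley value is the only regular, balanced, convergent extension of pairwise sharing, and no regular rule guarantees both Nash and core stability. Finally, an anonymous regular convergent rule that pays out a fraction $\rho$ of the surplus among $n$ participants needs $e^{\Omega(\rho n)}/n$ coalition evaluations. The exponent is optimal up to logarithmic factors.
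\end{abstract}

\section{Introduction}
In clustered federated learning, data owners choose the group with which they train, and a coordinator decides how each group's surplus is paid out. The payment rule is usually announced before the surplus is measured. It should therefore produce a stable grouping whatever the measurements turn out to be.

Hasan \cite{Hasan2026} models this situation as a hedonic game with transfers. Symmetric pairwise payments give an exact potential, so Nash-stable partitions exist and better responses reach them. Pairwise payments can exhaust the surplus only when the surplus is itself pairwise, however, and otherwise the coordinator retains slack. Equal sharing retains nothing, but it had no Nash-stable partition on three of that paper's five primary instances. The paper names the characterization of stabilizing allocation rules as a gap in the literature and supplies one sufficient class. It also asks how to avoid evaluating exponentially many coalitions.

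This paper proves the converse direction. For a general nonlinear class of rules, stability forces a potential, provided that each participant's money is measured on a suitable scale. The scales are not given in advance. A participant belongs to one coalition and only compares payoffs, so the stability requirement is ordinal, and the additive structure has to be recovered from it.

There are four contributions.
\begin{enumerate}[leftmargin=*]
\item For regular rules, guaranteed convergence, guaranteed stability with two models, and the existence of a scaled potential are equivalent (Theorem~\ref{thm:main}). This holds in every budget regime.
\item Guaranteed existence of a Nash-stable partition forces a scaled potential on all cohesive instances, which include those with strictly superadditive payouts. For analytic rules it forces one on all instances (Theorem~\ref{thm:exist}). Some such restriction is necessary (Proposition~\ref{prop:sharp}).
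\item We identify the stable budget-balanced rules, the stable linear rules, and the stable extensions of pairwise sharing. We also show that Nash and core stability cannot both be guaranteed (Sections~\ref{sec:balanced} and~\ref{sec:core}).
\item Under exact balance, a stable regular rule must read every subcoalition value. For anonymous regular convergent rules with retained slack, we determine the exponent of the number of evaluations up to logarithmic factors (Section~\ref{sec:queries}).
\end{enumerate}

\section{Related Work}
Bogomolnaia and Jackson \cite{BJ} proved that symmetric additively separable hedonic games have Nash-stable partitions. Suksompong \cite{Suksompong} extended their potential argument to higher-order terms, and Gusev \cite{Gusev} studied potentials for values of games with coalition structure. Hasan, Gorce, and Altman \cite{HGA} and Hasan \cite{Hasan2021} considered the allocations that stabilize a given instance. Our question is which rules stabilize every instance.

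The rules that emerge are classical. The recursion in Proposition~\ref{prop:sh} is the potential of Hart and Mas-Colell \cite{HM} for the egalitarian solution of Kalai and Samet \cite{KS}, applied after money is converted to participant-specific units. Its local form is Myerson's balanced-contributions property \cite{Myerson}. The proportional value \cite{Ortmann} is a logarithmic analogue for positive games. Monderer and Shapley \cite{MS} characterized the Shapley value by requiring a participation game to have an exact potential. We claim no novelty for these rules or for the sufficiency of a potential. Our contribution is to derive the potential from stability.

Two lines of necessity results are closest. Chen, Roughgarden, and Valiant \cite{CRV} and Gopalakrishnan, Marden, and Wierman \cite{GMW} showed that generalized weighted Shapley values are the only distribution rules that guarantee pure equilibria in cost-sharing games. As in \cite{GMW}, we describe an unbalanced rule through the amount it actually distributes. Their games have arbitrary action sets, and a player adds up payoffs from several resources. Gopalakrishnan, Nixon, and Marden \cite{GNM} took up the case in which each player selects one resource. A hedonic game has no added payoffs and no restricted actions, and any group may form beside the intended ones. The answer also differs, because an infinite-dimensional family of nonlinear rules becomes stable.

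The second line concerns core stability. Pycia \cite{Pycia} showed, under monotonicity and non-satiation assumptions that are the model for our regularity condition, that the core-stabilizing rules for sharing a coalition's output are those of Nash-bargaining form. Gallo and Inarra \cite{GI} and Alcalde-Unzu et al.\ \cite{AGIM} related core stability to consistency and solidarity. Our results are a Nash-stability counterpart of Pycia's theorem, for rules that may also read the values of subcoalitions. To our knowledge, no such characterization was known.

\section{Economic and Hedonic Model}
\subsection{Surplus tables and allocation rules}
Participants are drawn from an infinite set. We write $S+i$ and $S-i$ for adding and removing a participant, and $ij$, $ijk$ for small sets. A \emph{table} $(N,W)$ consists of a finite nonempty set $N$ and a surplus function $W:2^N\to\R$ with $W(T)=0$ for $|T|\le1$. Thus standalone values are treated as fixed attributes of the participants and normalized to zero. A table is \emph{superadditive} if $W(A\cup B)\ge W(A)+W(B)$ for disjoint nonempty $A,B$, and \emph{strictly superadditive} if these inequalities are strict. Superadditive tables are monotone under inclusion.

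An \emph{allocation rule} $U$ assigns a vector of net payoffs $U(S,W)\in\R^S$ to every table $(S,W)$, with payoff zero for a singleton. Within a table $(N,W)$, a coalition $S\subseteq N$ is paid according to the restriction of $W$ to $2^S$. We abbreviate the payoff of $i\in S$ to $U_i(S)$. The \emph{payout} is
\[
Y(S)=\sum_{i\in S}U_i(S),
\]
and the coordinator retains $W(S)-Y(S)$. The rule is \emph{weakly budget feasible} if $Y\le W$, and \emph{exactly balanced} if $Y=W$. It is \emph{anonymous} if it commutes with renaming participants.

\begin{definition}[Regular rule]
A rule is \emph{regular} if, for every $S$ with $|S|\ge2$ and every $i\in S$, the payoff $U_i(S,W)$ is continuous in $W$ and, with the other values fixed, is an increasing bijection of $\R$ as a function of $W(S)$. A regular rule is \emph{analytic} if these payoffs are real analytic in $W$ and $\partial U_i(S)/\partial W(S)>0$ everywhere.
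\end{definition}

Equal sharing, the Shapley and Banzhaf values, and leave-one-out payments are all analytic in this sense. Regularity permits the following operation. Suppose the values of the proper subsets of $S$ are fixed, and targets $c_k$ are given for the members of a nonempty set $B\subseteq S$. Then $W(S)$ can be chosen so that
\[
\min_{k\in B}\bigl(U_k(S)-c_k\bigr)=0.
\]
We call this \emph{tuning} $S$ to the targets.

\subsection{Stability guarantees}
Given a partition of $N$, a \emph{better response} moves one participant to another block, or to a new singleton block, and strictly raises that participant's payoff. A partition is \emph{Nash stable} if it admits no better response. A coordinator may instead host only $K$ models. Each participant then selects one of $K$ labels, and participants with equal labels form a coalition. A labeling is \emph{stable} if no participant gains by changing its label.

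\begin{definition}[Guarantees]
A rule \emph{guarantees Nash stability} if every table has a Nash-stable partition. It \emph{guarantees convergence} if, on every table, every sequence of better responses is finite. It \emph{guarantees $K$-model stability} if every table has a stable labeling with $K$ labels.
\end{definition}

\begin{definition}[Cohesive table]
A \emph{split} of a set is a partition into at least two blocks. A table $(N,W)$ is \emph{cohesive} for $U$ if, for every $A\subseteq N$ and every split of $A$, some $k\in A$ is paid strictly less in its block than $U_k(A)$.
\end{definition}

Cohesion passes to restrictions and is an open condition for regular rules. Summing payoffs shows that a table is cohesive whenever its payout $Y$ is strictly superadditive.

\section{Scaled-Potential Allocation}
\subsection{Allocation class}
A \emph{scale} is an increasing bijection $\R\to\R$ that fixes zero.

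\begin{definition}[Scaled potential]
A rule has a \emph{scaled potential} on a class of tables closed under restriction if there are scales $g_i$, one for each participant and independent of the table, and numbers $P(S)=P(S,W)$, with $P(\emptyset)=0$, such that
\begin{equation}\label{eq:pot}
g_i\bigl(U_i(S)\bigr)=P(S)-P(S-i),\qquad i\in S,
\end{equation}
for every table $(S,W)$ in the class.
\end{definition}

The pairwise payoffs $U_i(S)=\sum_{j\in S-i}v_{ij}$ of \cite{Hasan2026} satisfy \eqref{eq:pot} with identity scales and $P(S)=\sum_{\{i,j\}\subseteq S}v_{ij}$.

\begin{proposition}[Scaled Shapley rules]\label{prop:sh}
For any scales $g=(g_i)$, the equations
\begin{equation}\label{eq:rec}
P^g(\emptyset)=0,\qquad \sum_{i\in S}g_i^{-1}\bigl(P^g(S)-P^g(S-i)\bigr)=W(S)
\end{equation}
have a unique solution $P^g(S)=P^g(S,W)$. Let $\Sh^g_i(S,W)$ be the $i$th summand.
\begin{enumerate}[label=(\alph*),leftmargin=*]
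\item The rule $\Sh^g$ is regular and exactly balanced.
\item A rule has a scaled potential with scales $g$ on a class if and only if $U(S,W)=\Sh^g(S,Y)$ on that class. In that case $P(S,W)=P^g(S,Y)$.
\item Raising $W(T)$ strictly raises $P^g(S)$ if $T\subseteq S$, and leaves it unchanged otherwise.
\item On monotone tables, all payoffs of $\Sh^g$ are nonnegative.
\end{enumerate}
\end{proposition}
\begin{proof}
The sum in \eqref{eq:rec} is continuous, is an increasing bijection in $P^g(S)$, and strictly decreases in each $P^g(S-i)$. Induction on $|S|$ gives existence, uniqueness, (a), and (c). A solution of \eqref{eq:pot} solves \eqref{eq:rec} with $Y$ in place of $W$, which gives (b).

For (d), take a smallest $S$ with $P^g(S)<P^g(S-i)$ for some $i$. Minimality gives $P^g(S-j)\ge P^g(S-i-j)$ for $j\in S-i$. Hence each such $j$ receives less in $S$ than in $S-i$, while $i$ receives a negative amount. Summing gives $W(S)<W(S-i)$, a contradiction.
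\end{proof}

Identity scales give the Shapley value, and linear scales give the positively weighted Shapley values \cite{HM}.

\subsection{Existence and convergence}
\begin{proposition}[Sufficiency]\label{prop:suff}
A rule with a scaled potential on all tables guarantees convergence, Nash stability, and $K$-model stability for every $K$.
\end{proposition}
\begin{proof}
When $i$ moves from $S$ to $T$, the sum of $P$ over the blocks changes by $g_i(U_i(T+i))-g_i(U_i(S))$. This is positive for a profitable move. There are finitely many partitions, so profitable moves stop, with or without a limit on the number of labels.
\end{proof}

\section{Necessity of a Scaled Potential}
Throughout this section $U$ is regular. We treat two cases together.
\begin{itemize}[leftmargin=*]
\item \emph{Case A.} The rule guarantees $2$-model stability. Every table is called \emph{admissible}, $I=\R$, and a stable outcome means a stable labeling with two labels.
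\item \emph{Case B.} The rule guarantees Nash stability. The cohesive tables are called \emph{admissible}, $I=(0,\infty)$, and a stable outcome means a Nash-stable partition.
\end{itemize}
We first relate every admissible table to a table with three participants. Tables with four participants then show that payoff increments can be measured additively. The resulting scales turn out to satisfy balanced contributions.

In both cases, $U_i(ij)$ and $U_j(ij)$ \emph{have the same sign}. Otherwise these two increasing functions of $W(ij)$ would vanish at different points. Between those points one participant wants the pair and the other wants to be alone, so no outcome is stable.

\subsection{Adding one outsider}
Fix distinct $z,i,j$ and real numbers $a,x,y,x'$. By regularity, exactly one table on $zij$ has
\[
W(ij)=a,\qquad U_i(zi)=x,\qquad U_j(zj)=y,\qquad U_i(zij)=x'.
\]
Let $\sigma_{ij}^{z,a}(x,y;x')$ be the payoff $U_j(zij)$ in this table. The inverse of a continuous family of increasing bijections is jointly continuous, so $\sigma$ is continuous in $(a,x,y,x')$. As a function of $x'$ it is an increasing bijection of $\R$, with inverse $\sigma_{ji}^{z,a}(y,x;\cdot)$.

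The next proof adds an outsider whose coalitions mirror the complementary coalitions, somewhat like the fictitious player of von Neumann and Morgenstern \cite{vNM}. It needs no knowledge of the rule on the new coalitions beyond tuning.

\begin{lemma}[Mirror lemma]\label{lem:mirror}
Let $(N,W)$ be admissible, let $i,j\in N$ be distinct, let $z\notin N$, and put $a=W(ij)$. Then $U_k(N)\in I$ for all $k\in N$, and
\begin{equation}\label{eq:mirror}
\sigma_{ij}^{z,a}\bigl(x,U_j(N);U_i(N-j)\bigr)\le U_j(N-i)\qquad\text{for all }x\ge U_i(N),
\end{equation}
with equality when $x=U_i(N)$.
\end{lemma}
\begin{proof}
For $k\in B\subseteq N$, put $c_k(B)=U_k((N\setminus B)+k)$. Let $\varepsilon>0$. In Case B, take it so small that every split of every $A\subseteq N$ has a member who loses more than $\varepsilon$ relative to $A$. We extend the table to $N+z$ by choosing $W(B+z)$ in order of increasing $|B|$, always so that
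\begin{equation}\label{eq:offer}
U_k(B+z)\ge c_k(B)-\varepsilon,\qquad k\in B\subseteq N.
\end{equation}
Call $B$ \emph{tight} if equality holds for some $k\in B$. Tuning can make any nonempty $B$ tight.

Consider a stable outcome of such an extension. Let $B+z$ be the coalition of $z$, and let $A=N\setminus B$. The members of $A$ are all together. In Case A this holds because there are two labels. In Case B, a split of $A$ would pay some $k$ less than $U_k(A)-\varepsilon=c_k(B+k)-\varepsilon$, and by \eqref{eq:offer} this participant would join $z$. A member $k$ of $B$ can therefore obtain $c_k(B)$ by moving, and a member $k$ of $A$ currently receives $c_k(B+k)$. Stability implies that
\begin{equation}\label{eq:stable}
B\text{ is not tight},\qquad\text{and}\qquad U_k(B+k+z)\le c_k(B+k)\quad\text{for }k\in N\setminus B.
\end{equation}

The first claim is trivial in Case A. In Case B, make every nonempty $B$ tight. Then $\{N,\{z\}\}$ must be Nash stable, so $U_k(N)\ge0$ for all $k$. The table stays cohesive when $W(N)$ is lowered slightly, so these inequalities are strict.

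Suppose that \eqref{eq:mirror} fails for some $x\ge U_i(N)$. Choose $W(zi)$, $W(zj)$, and $W(zij)$ so that
\[
U_i(zi)=x+\varepsilon,\qquad U_j(zj)=U_j(N)-\varepsilon,\qquad U_i(zij)=U_i(N-j)-\varepsilon.
\]
For small $\varepsilon$, continuity of $\sigma$ gives $U_j(zij)>U_j(N-i)=c_j(ij)$. Thus \eqref{eq:offer} holds for these three sets, and $\{j\}$ and $\{i,j\}$ are tight. Make all remaining nonempty sets tight. Only $B=\emptyset$ and $B=\{i\}$ satisfy the first condition of \eqref{eq:stable}. The second condition fails for $B=\emptyset$ with $k=i$, and for $B=\{i\}$ with $k=j$. The extension has no stable outcome, a contradiction.

Finally, exchanging $i$ and $j$ in \eqref{eq:mirror} gives
\[
\sigma_{ji}^{z,a}\bigl(U_j(N),U_i(N);U_j(N-i)\bigr)\le U_i(N-j).
\]
Applying the increasing inverse gives the reverse of \eqref{eq:mirror} at $x=U_i(N)$.
\end{proof}

For an ordered pair $(i,j)$, call the value $a=W(ij)$ \emph{small for} $(x,y)$ if
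\[
U_i(ij),U_j(ij)\in I,\qquad U_i(ij)<x,\qquad U_j(ij)<y.
\]
Small values exist for all $x,y\in I$, because the two pair payoffs have the same sign. A small value remains small for nearby arguments and for larger arguments.

A table on $zij$ is admissible if $U_i(zi),U_j(zj)\in I$ and $W(ij)$ is small for $(U_i(zij),U_j(zij))$. Indeed, in Case B every pair then has a member with a positive payoff. A split of the triple either isolates $i$ or $j$, or has the block $ij$, and in each case $i$ or $j$ loses. We call this the \emph{triple test}.

\begin{lemma}[Three-participant identities]\label{lem:three}
Let $a$ be small for $(x,y)$, and let $z\notin\{i,j\}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If an admissible table $(N,W)$ has $W(ij)=a$, $U_i(N-j)=x$, and $U_j(N-i)=y$, then $U_j(N)=\sigma_{ij}^{z,a}(x,y;U_i(N))$.
\item $\sigma_{ij}^{z,a}(x,y;x)=y$.
\end{enumerate}
\end{lemma}
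\begin{proof}
(a) Put $x'=U_i(N)$ and $y'=U_j(N)$, and take $z'\notin N+z$. Lemma~\ref{lem:mirror} gives $x',y'\in I$ and $\sigma_{ij}^{z',a}(x',y';x)=y$. The table on $z'ij$ that defines this value passes the triple test. Applying Lemma~\ref{lem:mirror} to it with outsider $z$ gives $\sigma_{ij}^{z,a}(x,y;x')=y'$.

(b) Suppose not. After exchanging $i$ and $j$ if necessary, $y'=\sigma_{ij}^{z,a}(x,y;x)>y$. The defining table passes the triple test. For every $z'\notin\{z,i,j\}$, Lemma~\ref{lem:mirror} gives
\begin{equation}\label{eq:back}
\sigma_{ij}^{z',a}(x,y';x)=y,\qquad\text{equivalently}\qquad \sigma_{ji}^{z',a}(y',x;y)=x.
\end{equation}
The table on $z'ij$ described by \eqref{eq:back} is also admissible. Apply \eqref{eq:mirror} to it with $i$ and $j$ exchanged, with an outsider $z''\notin\{z,z',i,j\}$, and with first argument $y'>y$. This gives $\sigma_{ji}^{z'',a}(y',x;y')\le x$. Since $y'>y$, it contradicts \eqref{eq:back} for $z''$.
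\end{proof}

\subsection{A common measure of payoff increments}
Let $a$ be small for $(x,y)$ and let $x'\ge x$. By Lemma~\ref{lem:three}(b), the table defining $\sigma_{ij}^{z,a}(x,y;x')$ passes the triple test. By Lemma~\ref{lem:three}(a), this value does not depend on $z$. Denote it by $\tau_{ij}^a(x,y;x')$. The map $\tau^a_{ij}(x,y;\cdot)$ is an increasing homeomorphism from $[x,\infty)$ onto $[y,\infty)$.

\begin{lemma}[Transitivity and concatenation]\label{lem:cube}
The map $\tau_{ij}(x,y;\cdot)=\tau^a_{ij}(x,y;\cdot)$ does not depend on the small value $a$. For distinct $i,j,k$ and $x,y,w\in I$,
\begin{equation}\label{eq:trans}
\tau_{kj}(w,y;\cdot)=\tau_{ij}(x,y;\cdot)\circ\tau_{ki}(w,x;\cdot).
\end{equation}
If $x\le x'\le x''$ and $y'=\tau_{ij}(x,y;x')$, then
\begin{equation}\label{eq:concat}
\tau_{ij}(x',y';x'')=\tau_{ij}(x,y;x'').
\end{equation}
\end{lemma}
\begin{proof}
Choose any values $a=W(ij)$, $W(ki)$, and $W(kj)$ that are small for $(x,y)$, $(w,x)$, and $(w,y)$, respectively. Use them as the suppressed superscripts of $\tau$. For $w\le w'\le w''$, put
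\begin{align*}
x'&=\tau_{ki}(w,x;w'),& y'&=\tau_{kj}(w,y;w'),\\
x''&=\tau_{ki}(w',x;w''),& y''&=\tau_{kj}(w',y;w'').
\end{align*}
Take a fourth participant $z$. By the definition of $\tau$ and Lemma~\ref{lem:three}(b), we can choose coalition values that give the following payoffs.
\[
\begin{array}{c|cccccc}
 & zi& zj& zk& zij& zik& zjk\\ \hline
U_i& x& & & x& x'& \\
U_j& & y& & y& & y'\\
U_k& & & w& & w'& w'
\end{array}
\]
Tune $ijk$ to the targets $(x/2,y/2,w/2)$. Then tune $N=zijk$ to the targets $(x'',y'',w'')$ for $i,j,k$.

This table is admissible. In Case B, all payoffs in nonsingleton subsets of $ijk$ are positive, and every split of such a subset has a singleton block. For sets containing $z$, regard $x,y,w$ as the base payoffs of $i,j,k$. Each of them receives at least its base payoff in every coalition with $z$. Every split of such a coalition has a block without $z$, and that block pays some member less than its base payoff.

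Lemma~\ref{lem:three}(a), applied to $(k,i)$ and $(k,j)$, gives
\[
U_i(N)=\tau_{ki}(w',x;U_k(N)),\qquad U_j(N)=\tau_{kj}(w',y;U_k(N)).
\]
Hence $U_i(N)-x''$, $U_j(N)-y''$, and $U_k(N)-w''$ have the same sign. Their minimum is zero, so all three vanish. The same lemma, applied to $(i,j)$, gives
\begin{equation}\label{eq:top}
y''=\sigma_{ij}^{z,a}(x',y';x'').
\end{equation}

For $w'=w$ we have $x'=x$ and $y'=y$, so \eqref{eq:top} is \eqref{eq:trans}. The maps $\tau_{ki}$ and $\tau_{kj}$ do not involve $a$, and hence neither does $\tau_{ij}$. Now let $x\le x'\le x''$ be given, and choose $w'$ and $w''$ that produce them. Two applications of \eqref{eq:trans} give $y'=\tau_{ij}(x,y;x')$ and $y''=\tau_{ij}(x,y;x'')$. Then \eqref{eq:top} is \eqref{eq:concat}.
\end{proof}

The function $\tau_{ij}$ is jointly continuous, since one small value serves in a neighborhood of any $(x,y)$. The next proof uses H\"older's halving construction from measurement theory \cite{KLST}.

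\begin{lemma}[Construction of scales]\label{lem:scale}
There are continuous, strictly increasing functions $g_i:I\to\R$, unbounded above, such that
\[
g_j\bigl(\tau_{ij}(x,y;x')\bigr)-g_j(y)=g_i(x')-g_i(x)
\]
for all $i\ne j$, all $x,y\in I$, and all $x'\ge x$.
\end{lemma}
\begin{proof}
Say that a segment $[x,x']$ of participant $i$ \emph{matches} a segment $[y,y']$ of $j\ne i$ if $y'=\tau_{ij}(x,y;x')$. Matching is symmetric. By \eqref{eq:trans}, it is transitive on three distinct participants.

Fix a participant $o$ and $e\in I$, and put $J=[e,\infty)$. For $i\ne o$, define the length of $[x,x']$ as $\ell_i(x,x')=\tau_{io}(x,e;x')$. Matching segments of participants other than $o$ have equal lengths. All segments that match a given segment of $o$ also have equal lengths: two of them match each other if their owners differ, and otherwise they can be compared through a further participant. Use this common length to define $\ell_o$. Each $\ell_i$ is now continuous, and $\ell_i(x,\cdot)$ is an increasing homeomorphism from $[x,\infty)$ onto $J$. Segments of distinct participants match exactly when their lengths agree.

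For $\alpha,\beta\in J$, put $\alpha\oplus\beta=\ell_i(x,x'')$, where $\ell_i(x,x')=\alpha$ and $\ell_i(x',x'')=\beta$. By \eqref{eq:concat}, choices of $(i,x)$ with different participants give the same result, and hence all choices do. The operation is continuous and associative, has identity $e$, and is strictly increasing in $\beta$.

Pick $\gamma_0>e$. The intermediate value theorem gives $\gamma_{m+1}\in(e,\gamma_m)$ with $\gamma_{m+1}\oplus\gamma_{m+1}=\gamma_m$. The limit $\gamma$ satisfies $\gamma\oplus\gamma=\gamma=\gamma\oplus e$, so $\gamma=e$. Let $h(p2^{-m})$ be the $p$-fold sum of $\gamma_m$, with $h(0)=e$. This defines a strictly increasing function on the nonnegative dyadic rationals, with $h(s+t)=h(s)\oplus h(t)$. It is unbounded, since a finite limit $\lambda$ of $h(1),h(2),\dots$ would satisfy $\lambda\oplus\gamma_0=\lambda$. Its image is dense in $J$, since $\alpha\oplus\gamma_m\to\alpha$ uniformly on compact sets.

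Thus $h$ extends to an increasing homeomorphism $[0,\infty)\to J$ that satisfies the same identity. The functions $d_i=h^{-1}\circ\ell_i$ obey $d_i(x,x'')=d_i(x,x')+d_i(x',x'')$. Put $g_i(x)=d_i(e,x)$ for $x\ge e$ and $g_i(x)=-d_i(x,e)$ for $x<e$. Then $d_i(x,x')=g_i(x')-g_i(x)$, which proves the claim.
\end{proof}

\subsection{Balanced contributions}
Write $f_i(S)=g_i(U_i(S))$ and
\[
\Delta_{ij}(S)=\bigl[f_i(S)-f_i(S-j)\bigr]-\bigl[f_j(S)-f_j(S-i)\bigr]=-\Delta_{ji}(S).
\]
Whenever the terms are defined, expanding both sides verifies
\begin{equation}\label{eq:dd}
\Delta_{ij}(M)+\Delta_{jk}(M)+\Delta_{ki}(M)
=\Delta_{ij}(M-k)+\Delta_{jk}(M-i)+\Delta_{ki}(M-j).
\end{equation}

\begin{lemma}[Potential on admissible tables]\label{lem:potential}
The rule has a scaled potential on the admissible tables.
\end{lemma}
\begin{proof}
\emph{Step 1: $\Delta_{ij}(N)=0$ for admissible tables with $|N|\ge3$.}
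Lemmas~\ref{lem:three}(a) and~\ref{lem:scale} give $\Delta_{ij}(S)=0$ for an admissible table on $S$ whenever
\begin{equation}\label{eq:easy}
W(ij)\text{ is small for }\bigl(U_i(S-j),U_j(S-i)\bigr)\quad\text{and}\quad U_i(S)\ge U_i(S-j).
\end{equation}
To remove this condition, take $k\notin N$ and extend the table to $M=N+k$. Choose $W(ik)$ and $W(jk)$ so that the four pair payoffs lie in $I$ and
\[
U_i(ik)<\min\{U_i(N),U_i(N-j)\},\qquad U_j(jk)<\min\{U_j(N),U_j(N-i)\}.
\]
This is possible because both minima lie in $I$ by Lemma~\ref{lem:mirror}. Treat the other nonsingleton coalitions containing $k$ in order of size. Give each a value so large that all its payoffs exceed every payoff fixed earlier. The extension is admissible, because in Case B every split of a set containing $k$ hurts all members.

Since $N-i-j$ is nonempty, $M-i-j$ is one of the coalitions with large payoffs. Condition \eqref{eq:easy}, with the appropriate indices, therefore holds for each of
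\[
\Delta_{ij}(M),\quad \Delta_{ik}(M),\quad \Delta_{jk}(M),\quad \Delta_{ik}(M-j),\quad \Delta_{jk}(M-i).
\]
These five terms vanish, and \eqref{eq:dd} gives $\Delta_{ij}(N)=0$.

\emph{Step 2: the functions $g_i$ can be made into scales.}
In Case A, Step 1 gives
\[
g_i(x')-g_j\bigl(\sigma_{ij}^{z,a}(x,y;x')\bigr)=g_i(x)-g_j(y)
\]
for all real arguments. Let $x'\to-\infty$. If $g_i(-\infty)$ were finite, then $g_j(-\infty)$ would be finite and the right side would not depend on $x$. So $g_i$ is onto $\R$. Subtract a constant to make $g_i(0)=0$.

In Case B, take a table on $zij$ with fixed positive payoffs in $ij$ and $zj$, and let $x=U_i(zi)$ decrease to zero. Fix $W(zij)$ so large that all three payoffs in the triple are positive at $x=0$. The table is cohesive for small $x>0$, so
\[
g_i(x)=f_i(zij)-f_j(zij)+f_j(zj).
\]
The right side has a finite limit by continuity. Subtract this limit from $g_i$, and extend $g_i$ to an odd function on $\R$.

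\emph{Step 3: pairs.}
Let the table on $ij$ be admissible. Extend it to an admissible table on $M=ijk$ by giving $jk$ and $ki$ positive payoffs and making $W(M)$ large. The left side of \eqref{eq:dd} vanishes by Step 1. Hence
\[
\Delta_{ij}(ij)+\Delta_{jk}(jk)+\Delta_{ki}(ki)=0.
\]
Letting the payoffs in $jk$ and $ki$ tend to zero gives $\Delta_{ij}(ij)=0$.

\emph{Step 4: the potential.}
Define $P(\emptyset)=0$ and $P(S)=P(S-i)+f_i(S)$ by induction on $|S|$. The values obtained from two members $i$ and $j$ differ by $\Delta_{ij}(S)=0$. Thus $P$ is well defined and satisfies \eqref{eq:pot}.
\end{proof}

\subsection{Characterization theorems}
\begin{theorem}[Convergence and two-model stability]\label{thm:main}
For a regular allocation rule $U$, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $U$ guarantees convergence.
\item $U$ guarantees $K$-model stability for every $K$.
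\item $U$ guarantees $2$-model stability.
\item $U$ has a scaled potential on all tables. Equivalently, there are scales $g$ such that $U(S,W)=\Sh^g(S,Y)$ for every table.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:suff} shows that (d) implies (a) and (b). Clearly (b) implies (c). So does (a), because profitable label changes are better responses. Lemma~\ref{lem:potential} in Case A shows that (c) implies (d).
\end{proof}

A weakly budget-feasible coordinator who wants a regular convergent rule therefore has only two choices to make: the participants' scales, and how much to retain from each coalition. These determine every payoff.

\begin{theorem}[Nash stability]\label{thm:exist}
A regular rule that guarantees Nash stability has a scaled potential on all cohesive tables. An analytic rule guarantees Nash stability if and only if it has a scaled potential on all tables.
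\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:potential} in Case B. Sufficiency in the second claim is Proposition~\ref{prop:suff}.

Let $U$ be analytic and guarantee Nash stability. By the implicit function theorem, $\sigma$ is analytic in $(a,x,y,x')$. The cohesive tables on a given $N$ form an open set. It is nonempty, as one sees by choosing sufficiently large values in order of coalition size. The equality in Lemma~\ref{lem:mirror} holds on this set, so the identity theorem extends it to all tables on $N$. Likewise, Lemma~\ref{lem:three}(b) holds on a nonempty open set of triples $(a,x,y)$, and hence for all of them.

In Case A, the proofs of Lemmas~\ref{lem:three}(a), \ref{lem:cube}, \ref{lem:scale}, and~\ref{lem:potential} use stability only through these two identities and the common sign of pair payoffs. All three facts hold here. Those proofs therefore apply with $I=\R$ and every table admissible.
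\end{proof}

\section{Incentive Design Consequences}
\subsection{Balanced, linear, and pairwise rules}\label{sec:balanced}
\begin{corollary}[Exact budget balance]\label{cor:balance}
The regular, exactly balanced rules that guarantee convergence are precisely the rules $\Sh^g$. A rule defined on superadditive tables extends to a regular, exactly balanced rule that guarantees Nash stability if and only if it is the restriction of some $\Sh^g$.
\end{corollary}
\begin{proof}
Sufficiency follows from Propositions~\ref{prop:sh} and~\ref{prop:suff}. For necessity, put $Y=W$ in Theorems~\ref{thm:main} and~\ref{thm:exist}. Strictly superadditive tables are then cohesive. A superadditive table is a limit of the strictly superadditive tables $W(T)+\varepsilon\binom{|T|}{2}$, so continuity completes the proof.
\end{proof}

\begin{corollary}[Linear rules]
A regular rule that is linear in $W$ guarantees Nash stability if and only if, for some fixed positive weights, it pays the weighted Shapley value of its payout $Y$.
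\end{corollary}
\begin{proof}
Sufficiency follows from Propositions~\ref{prop:sh}(b) and~\ref{prop:suff}. Conversely, such a rule is analytic, so it has a scaled potential on all tables. The function $\sigma$ is linear in $(a,x,y,x')$ and equals $y$ when $x'=x$. Thus it has the form $y+\kappa(x'-x)$, and
\[
g_i(x+t)-g_i(x)=g_j(y+\kappa t)-g_j(y)\qquad\text{for all }x,y,t.
\]
The left side does not depend on $x$. Hence $g_i$ is additive and increasing, and so it is linear.
\end{proof}

The same argument shows that $\Sh^g$ is not a weighted Shapley value when some $g_i$ is nonlinear.

\begin{corollary}[Extending pairwise sharing]\label{cor:pair}
Let $U$ be regular and exactly balanced. Suppose it pays $U_i(S)=\sum_{j\in S-i}v_{ij}$ on all three-participant tables of the form $W(S)=2\sum_{\{i,j\}\subseteq S}v_{ij}$. If $U$ guarantees convergence, it is the Shapley value. If $U$ guarantees Nash stability, it equals the Shapley value on all superadditive tables.
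\end{corollary}
\begin{proof}
On such a table, $\Delta_{ij}(ijk)=0$ reads
\[
g_i(v_{ij}+v_{ik})-g_i(v_{ik})=g_j(v_{ij}+v_{jk})-g_j(v_{jk}).
\]
Under convergence this holds for all real pair values, so all scales are the same linear function. Under Nash stability it holds for positive pair values, so the scales agree and are linear on $[0,\infty)$. By Proposition~\ref{prop:sh}(d), only this half-line matters on superadditive tables. Apply Corollary~\ref{cor:balance}.
\end{proof}

\begin{proposition}[Existence is weaker than convergence]\label{prop:sharp}
Some regular, exactly balanced, infinitely differentiable rule guarantees Nash stability but has no scaled potential on the class of all tables.
\end{proposition}
\begin{proof}
Take a nonzero smooth function $b$ of $(W(12),W(13),W(23),W(123))$ with compact support in the open negative orthant. Modify the Shapley value only for the coalition $123$, by adding $\varepsilon(b,-b,0)$. For small $\varepsilon>0$ the rule is regular and exactly balanced.

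A Nash-stable partition for the Shapley value has no block of negative surplus. When $b\ne0$, neither $123$ nor any pair in it is a block. The modified payoffs are then neither received nor available by a move, so the partition remains Nash stable. If the modified rule had a scaled potential, the argument of Corollary~\ref{cor:pair} on triples other than $123$ would force common linear scales. The rule would then be the Shapley value.
\end{proof}

\subsection{Nash stability and core stability}\label{sec:core}
A partition is \emph{core stable} if no coalition pays all its members strictly more than they currently receive. The characterization lets us realize the six-player example of Banerjee, Konishi, and S\"onmez \cite{BKS} under an arbitrary Nash-stabilizing regular rule.

\begin{corollary}[Incompatibility]
No regular rule guarantees both a Nash-stable partition and a core-stable partition, even if the two may differ.
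\end{corollary}
\begin{proof}
Let $U$ guarantee Nash stability, and measure payoffs in the scales of Theorem~\ref{thm:exist}. Take six participants and the triples $T_t=\{z_t,p_t,p_{t+1}\}$, with indices modulo three. Give the pairs $z_tp_t$, $z_tp_{t+1}$, and $p_tp_{t+1}$ the common scaled payoffs $6$, $5$, and $4$. Tune $T_t$ to the scaled targets $11$, $10$, and $9$ for $z_t$, $p_t$, and $p_{t+1}$. Its table is cohesive, so \eqref{eq:pot} shows that all three targets are met exactly. Give all other nonsingleton coalitions values so low that their payoffs are negative.

In a core-stable partition, every block lies within some $T_t$, and at most one $T_t$ is a block. If none is, every participant receives at most $6$, and any $T_t$ improves on the partition. If $T_t$ is a block, then $T_{t+1}$ improves on it. Participant $p_{t+1}$ rises from $9$ to $10$, and the other two rise from at most $6$ to at least $9$.
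\end{proof}

\subsection{Retained slack and evaluation cost}\label{sec:queries}
In federated learning, reading one value $W(T)$ requires training a model for $T$. We now count these evaluations.

\begin{corollary}[Exact balance requires every value]
Let $U$ be regular and exactly balanced, and let it guarantee Nash stability. On every strictly superadditive table with $n$ participants, any algorithm that always computes $U(N,W)$ exactly must evaluate all $2^n-n-1$ nonsingleton coalitions.
\end{corollary}
\begin{proof}
Near such a table, $U=\Sh^g$. Let $|T|\ge2$ and $i\in T$. By Proposition~\ref{prop:sh}(c), a small increase in $W(T)$ raises $P^g(N)$ and leaves $P^g(N-i)$ unchanged. It therefore changes $U_i(N)$.
\end{proof}

The failure of equal sharing observed in \cite{Hasan2026} is thus shared by every regular balanced rule that ignores even one subcoalition value. Retained slack can reduce the number of evaluations. Consider the requirement
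\begin{equation}\label{eq:rho}
\rho W(S)\le Y(S)\le W(S)\quad\text{on all superadditive tables with at most $n$ participants},
\end{equation}
where $0<\rho\le1$. This is the coalition-level relative-slack condition of \cite{Hasan2026} with $\delta=1-\rho$. Write $H_s=1+\frac12+\dots+\frac1s$ and $H_0=0$.

The lower bound below hides a random set from the queries, a standard device in value-oracle arguments \cite{SF}. It uses Hoeffding's inequality for sampling without replacement \cite{Hoeffding}. For a fixed $T\subseteq N$ and a uniformly random $m$-subset $R$ of $N$, the count $|T\cap R|$ exceeds its mean by at least $m/4$ with probability at most $e^{-m/8}$, and the same bound holds for the lower tail.

\begin{theorem}[Payout against evaluations]\label{thm:queries}
Let $0<\rho\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose $\rho n\ge20$. Let $U$ be a regular anonymous rule that guarantees convergence and satisfies \eqref{eq:rho}. Every deterministic algorithm that computes $U$ on the tables in \eqref{eq:rho} makes at least $e^{(\rho n-20)/56}/n$ evaluations on one of them.
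\item Some regular, anonymous, linear rule guarantees convergence, satisfies \eqref{eq:rho}, and needs at most $(n+1)^{\lceil\rho nH_n\rceil}$ evaluations on each of these tables.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{thm:main}, the rule has a scaled potential $P$. Anonymity makes the two payoffs in a pair equal, so all participants have the same scale $g$. Parts (b) and (c) of Proposition~\ref{prop:sh} give
\begin{equation}\label{eq:sandwich}
P^g(N,\rho W)\le P(N,W)\le P^g(N,W)
\end{equation}
for superadditive tables on $N=\{1,\dots,n\}$.

We use monotone tables with values in $\{0,1\}$. Such a table is superadditive when any two sets of value one intersect. Let $W^0(T)=1$ exactly when $|T|>n/2$. Run the algorithm on the restrictions of $W^0$ to the $n$ prefixes $\{1,\dots,t\}$. Let $Q$ be the family of all evaluated sets, let $Q^+$ consist of those of value one, and put $M=\max\{1,|Q|\}$. Since
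\[
P(N,W)=\sum_{t=1}^n g\bigl(U_t(\{1,\dots,t\})\bigr),
\]
all superadditive tables that agree with $W^0$ on $Q$ have the same potential $P^*$ at $N$. Put $m=\lfloor\rho n/4\rfloor\ge5$. It suffices to show that $\ln M\ge(m-4)/14$, because one of the $n$ runs evaluates at least $|Q|/n$ sets. We may assume $\ln M<m/8$.

For an upper bound on $P^*$, let $W^-(T)=1$ exactly when $T$ contains a member of $Q^+$. This table is superadditive and agrees with $W^0$ on $Q$. Consider a set $T$ with $W^-(T)=1$. The payoffs $\Sh^g(T,W^-)$ are nonnegative and sum to one, so fewer than $n/4$ of them exceed $4/n$. Every member of $Q^+$ inside $T$ therefore contains more than $n/4$ participants who are paid at most $4/n$. By averaging, one such participant belongs to more than a quarter of these members of $Q^+$. Removing it from $T$ lowers $P^g(T,W^-)$ by at most $g(4/n)$. Starting from $N$, at most $1+\log_{4/3}M$ removals leave a set on which $W^-$ vanishes. By \eqref{eq:sandwich},
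\begin{equation}\label{eq:upper}
P^*\le(1+3.5\ln M)\,g(4/n).
\end{equation}

For a lower bound, note that $Me^{-m/8}<1$. Hoeffding's inequality and a union bound give an $m$-set $R$ with $|T\cap R|\ge m/4$ for all $T\in Q^+$ and $|T\cap R|\le3m/4$ for all $T\in Q\setminus Q^+$. Let $V(T)=1$ exactly when $|T\cap R|>3m/4$, and put $W^+=\max\{W^-,V\}$. By the choice of $R$, this table is superadditive and agrees with $W^0$ on $Q$. By \eqref{eq:sandwich} and parts (c) and (d) of Proposition~\ref{prop:sh},
\[
P^*\ge P^g(N,\rho W^+)\ge P^g(R,\rho V)
=\sum_{3m/4<t\le m}g(\rho/t)\ge\frac m4\,g(4/n).
\]
The equality follows from \eqref{eq:rec} and the symmetry of $V$ on $R$. Comparison with \eqref{eq:upper} gives $\ln M\ge(m-4)/14$.

(b) For $|S|=s$, let $A_t(S)$ be the average of $W$ over the $t$-subsets of $S$, and put $D_t(S)=A_t(S)-A_{t-1}(S)$. Define
\[
C_{s,t}=\min\{\rho H_s,\;H_s-H_{t-1}\},\qquad
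P(S)=\sum_{t=1}^sC_{s,t}D_t(S),
\]
and pay $U_i(S)=P(S)-P(S-i)$. This rule is anonymous and linear, and it guarantees convergence by Proposition~\ref{prop:suff}. It is regular because $W(S)$ has coefficient $C_{s,s}>0$.

For $t<s$, the average of $D_t(S-i)$ over $i\in S$ is $D_t(S)$. Also $C_{s-1,s}=0$. Hence
\[
Y(S)=s\sum_{t=1}^s\bigl(C_{s,t}-C_{s-1,t}\bigr)D_t(S).
\]
From $s-1$ to $s$, the two terms in the minimum increase by $\rho/s$ and $1/s$. Each difference $C_{s,t}-C_{s-1,t}$ therefore lies in $[\rho/s,1/s]$. On a monotone table, the numbers $D_t(S)$ are nonnegative and sum to $W(S)$. This proves \eqref{eq:rho}.

For $t\ge1$, the coefficient of $A_t(S)$ in $P(S)$ is $C_{s,t}-C_{s,t+1}$. It vanishes when $H_s-H_t\ge\rho H_s$, and in particular when $s-t\ge\rho sH_s$. Thus $U(S)$ reads only subsets that omit at most $\lceil\rho nH_n\rceil$ members of $S$. There are at most $(n+1)^{\lceil\rho nH_n\rceil}$ of them.
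\end{proof}

With polynomially many evaluations, the best guaranteed payout fraction in this class is therefore between $1/(nH_n)$ and $O(\log n/n)$. In the worst case, the coordinator must retain almost the entire surplus.

\section{Scope of the Characterization}
The results concern rules that are fixed in advance and pay a coalition from the values of its own subcoalitions. They do not restrict a designer who selects payments separately for each complete table, as in the allocation program of \cite{Hasan2026}.

Regularity cannot simply be dropped. Fix an order of the participants and pay each one its marginal contribution to the earlier members of its coalition. Better responses then raise the payoff vector lexicographically, so they terminate. This rule has no scaled potential, because the first member of a pair always receives zero. Pure pairwise rules are also not regular, although they do have a potential.

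For rules that are not analytic, Theorem~\ref{thm:exist} does not describe the payoffs on noncohesive tables, and Proposition~\ref{prop:sharp} shows that some freedom remains there. The lower bound in Theorem~\ref{thm:queries} concerns anonymous rules and exact deterministic computation. It does not exclude sampling methods.

\section{Conclusion}
Among regular allocation rules, a scaled potential is necessary and sufficient for better responses to converge. Stable assignments to just two models already force it, and Nash stability forces it on cohesive tables and for all analytic rules. Pairwise sharing is the second-order case of this structure, and the Shapley value is its only regular, balanced, convergent extension. The structure also has a cost, since paying out a fixed fraction of a general surplus anonymously takes exponentially many coalition evaluations. The corresponding characterization for individual stability, where a destination may refuse an entrant, remains open.

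\end{document}
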